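\documentclass{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\def\set#1{\{#1\}}
\def\tuple#1{\langle#1\rangle}
\def\HC{{\mathcal H}}
\def\DC{{\mathcal D}}
\def\VC{{\mathcal V}}
\def\XC{{\mathcal X}}
\def\AC{{\mathcal A}}
\def\SC{{\mathcal S}}
\def\TC{{\mathcal T}}
\def\WC{{\mathcal W}}
\def\FC{{\mathcal F}}
\def\PC{{\mathcal P}}
\def\AD{{\mathcal{AD}}}
\def\CE{{\mathcal{CE}}}
\def\PE{{\mathcal{PE}}}
\def\SM{{\mathcal{SS}}}
\def\SE{{\mathcal{SE}}}
\def\Ent{\mathop{\rm Ent}\nolimits}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}

\begin{document}
\title{On the Number of Arguments Needed to\\ Realise a Table of Extensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A collection of defensible positions can be recorded as a table, or as an argument system
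whose extensions are exactly those positions. The system can be exponentially smaller than
the table. We study the opposite direction. Suppose that $k$ subsets of $n$ arguments are
exactly the extensions of some system, which may have further arguments belonging to no
extension. How many arguments does the smallest such system have, in the worst case?
For $n^2\le k\le 2^{\sqrt n}$ we show that the answer is at most $n+3nk$ for stable
extensions; $k^{\Theta(\sqrt n)}$ for preferred extensions, semi-stable extensions and
admissible sets; and $2^{\Theta(n)}$ for complete extensions. For preferred and semi-stable
extensions we determine the answer, up to a constant factor in the exponent, for every $k$
outside the interval $n<k<n\log^2 n$. In particular, there are realisable tables of at most
$n$ preferred extensions that require $2^{\Omega(\sqrt n)}$ arguments. No complexity-theoretic
assumption is used.
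\end{abstract}

{\bf Keywords:} Argument Systems, Preferred Extension, Realisability, Succinctness

\section{Introduction}

In the model of Dung~\cite{dung}, a debate is a directed graph and the positions that may
reasonably be held are certain sets of its vertices. The graph is therefore a way of storing
a family of sets. As with any other representation, one wants to know which families it can
store and at what cost. This article is about the cost.

\begin{definition}
An {\em argument system} $\HC=\tuple{\VC,\AC}$ consists of a finite set $\VC$ of
{\em arguments} and a relation $\AC\subseteq\VC\times\VC$. If $\tuple{x,y}\in\AC$ then $x$
{\em attacks} $y$. For $S\subseteq\VC$, let $S^+$ be the set of arguments attacked by some
element of $S$. The set $S$ {\em defends} $x$ if all attackers of $x$ lie in $S^+$, and is
{\em conflict-free} if $S\cap S^+=\emptyset$. A conflict-free set $S$ is
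\begin{enumerate}
\item[a)] {\em admissible} if it defends each of its elements;
\item[b)] a {\em complete extension} if it is admissible and contains everything it defends;
\item[c)] a {\em preferred extension} if it is admissible and no proper superset is admissible;
\item[d)] a {\em semi-stable extension}~\cite{ccd} if it is admissible and no admissible $T$
has $T\cup T^+\supsetneq S\cup S^+$;
\item[e)] a {\em stable extension} if $S\cup S^+=\VC$.
\end{enumerate}
These five families are written $\AD(\HC)$, $\CE(\HC)$, $\PE(\HC)$, $\SM(\HC)$ and $\SE(\HC)$,
and $\sigma$ stands for any one of the five semantics. A system $\HC$ {\em realises} a family
$\SC$ under $\sigma$ if $\sigma(\HC)=\SC$.
\end{definition}

Dunne~\cite{dunne02} considered two basic encodings of a family of extensions: a table with
one row for each extension, and the argument system itself. He observed that a system with $n$
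arguments may need $3^{n/3}$ rows. He also raised the inverse question of which tables arise
from a system on a given set of arguments.

The version of this question in which further arguments are permitted, provided they occur in no
extension, was answered by Dunne, Dvo\v{r}\'ak, Linsbichler and Woltran~\cite{ddlw} for all of
the above semantics except complete. Their constructions can be very large. For stable
extensions they add an argument for each unwanted extension. For preferred extensions they
convert parts of the table to conjunctive normal form and add an argument for each clause.
Baumann et al.~\cite{compact,rejected} studied these rejected arguments and showed that they
cannot always be dispensed with. Realisability over a fixed set of arguments, for three-valued
interpretations, is treated in~\cite{lps}.

These results leave open whether a realisable table always has a realisation of size polynomial
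in that of the table. Counting cannot refute this, since there are at most $2^{nk}$ tables with
$k$ rows and $n$ columns. We know of no earlier lower bound that is superpolynomial in $nk$.

Let $N_\sigma(n,k)$ be the least number such that every non-empty $\sigma$-realisable family of at
most $k$ sets, whose union has at most $n$ elements, is realised under $\sigma$ by a system with
at most that many arguments. Our main result (Corollary~\ref{cor:main}) is that for
$n^2\le k\le 2^{\sqrt n}$ the semantics fall into three groups:
\[
\begin{array}{ll}
\mbox{stable:} & N_\sigma(n,k)\le n+3nk,\\[2pt]
\mbox{admissible, preferred, semi-stable:} & N_\sigma(n,k)=k^{\Theta(\sqrt n)},\\[2pt]
\mbox{complete:} & N_\sigma(n,k)=2^{\Theta(n)}.
\end{array}
\]
For preferred and semi-stable extensions, Corollary~\ref{cor:all} gives the order of
$\log N_\sigma(n,k)$ for every $k$ outside the interval $n<k<n\log^2n$. For example, it is
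$\Theta(\log n+\sqrt k)$ when $k\le n$. Thus the two encodings of preferred extensions
in~\cite{dunne02} are incomparable: neither has size polynomially bounded in that of the other.

Several of our tools are borrowed. The use of rejected arguments to impose clauses is
from~\cite{ddlw}. The branching in our upper bounds is related to the protocol of
Yannakakis~\cite{yannakakis} for separating cliques from independent sets, and a similar count of
conflicting pairs is used for disjoint {\sc dnf} formulae in~\cite[Appendix A]{cir}. The upper bound
for admissible sets uses Gilmer's inequality~\cite{gilmer} from the study of union-closed families.
The lower bound $k^{\Omega(\sqrt n)}$ starts from a set system of Pabbaraju~\cite{pabbaraju}, which
gives the optimal form of a separation for unambiguous {\sc dnf} formulae due to Balodis
et al.~\cite{balodis}.

A lower bound on conjunctive normal forms for the whole table would not be enough here. A clause imposed
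through an attack on $x$ need only hold for the extensions that contain $x$, so the table
has to be hard for every argument separately. Moreover, the realising system chooses its own attacks,
and under complete semantics it can exclude a set either by making it inadmissible or by
making it defend something more.

Section 2 sets up notation and a general method of construction. Section 3 proves the
bounds, and Section 4 lists what remains open.

\section{Definitions}

We write $\log$ for the logarithm to base $2$ and $[m]$ for $\set{1,\ldots,m}$. The function
$N_\sigma(n,k)$ is non-decreasing in both variables. Our lower bounds allow self-attacking
arguments and our constructions use none, so the results hold under either convention.

The following facts are standard~\cite{dung,ccd}.
\begin{enumerate}
\item[F1.] If an admissible set $E$ defends $x$ then $E\cup\set{x}$ is admissible.
\item[F2.] A conflict-free union of admissible sets is admissible.
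\item[F3.] $\SE(\HC)\subseteq\SM(\HC)\subseteq\PE(\HC)\subseteq\CE(\HC)\subseteq\AD(\HC)$.
\item[F4.] Every admissible set is contained in a preferred extension, and in $S\cup S^+$ for
some semi-stable extension $S$.
\end{enumerate}

\begin{definition}
Let $\SC$ be a non-empty family of sets, called its {\em members}, and let $\XC=\bigcup\SC$.
Two elements of $\XC$ are {\em adjacent} if no member contains both. This defines the
{\em conflict graph} of $\SC$. We write $\Gamma(v)$ for the set of neighbours of $v$, and
$\Gamma(I)=\bigcup_{v\in I}\Gamma(v)$. A subset of $\XC$ is {\em independent} if no two of its
elements are adjacent. The family is {\em separated} if no union of two distinct members is
independent.
\end{definition}

In any realisation of $\SC$, an attack within $\XC$ joins adjacent arguments. Independent
sets are therefore conflict-free. By F2 and F3, a $\PE$- or $\SM$-realisable family is separated,
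and an $\AD$-realisable family contains $\emptyset$ and every independent union of members. In an
$\SE$-realisable family every member is a maximal independent set. These are the conditions
of~\cite{ddlw}.

\subsubsection*{Rules}

Let $\DC$ be a system on $\XC$ with no self-attacks. A {\em rule} is a pair $\tuple{P,Q}$ of subsets
of $\XC$. To {\em add} this rule, we introduce three new arguments forming a directed cycle, let
every element of $Q$ attack all three, and let one of the three attack every element of $P$.

\begin{lemma}\label{lem:rules}
Let $\HC$ be obtained from $\DC$ by adding rules. No admissible set of $\HC$ contains or defends a
new argument. A set $E\subseteq\XC$ defends $x\in\XC$ in $\HC$ if and only if it defends $x$ in $\DC$
and meets $Q$ for every rule $\tuple{P,Q}$ with $x\in P$.
\end{lemma}
\begin{proof}
An admissible set containing a new argument $z$ must attack the predecessor of $z$ on its cycle. It
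then contains either the successor of $z$ or an element of $Q$, and both conflict with $z$.
This and F1 give the first assertion. The second is immediate.
\end{proof}

\subsubsection*{Realisation by Refuting Sets}

For $W\subseteq\XC$ put $\SC[W]=\set{S\in\SC: S\subseteq W}$ and $c(W)=\bigcup\SC[W]$. We say that
$W$ {\em refutes} $E$ if $E\subseteq W$ and $E\not\subseteq c(W)$. A member is never refuted.
An independent set is {\em bad} if it is contained in no member.

\begin{lemma}\label{lem:refute}
Let $\WC$ be a collection of subsets of $\XC$.
\begin{enumerate}
\item[a)] If every independent non-member is refuted by a set in $\WC$, then $\SC$ is realised under
$\AD$ with $|\XC|+3|\WC|$ arguments.
\item[b)] If $\SC$ is separated and every bad set is refuted by a set in $\WC$, then $\SC$ is realised
under both $\PE$ and $\SM$ with $4|\XC|+3|\WC|$ arguments.
\end{enumerate}
\end{lemma}
\begin{proof}
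Let adjacent arguments attack each other, and add the rule
$\tuple{W\setminus c(W),\,\XC\setminus W}$ for each $W\in\WC$. By Lemma~\ref{lem:rules}, the
admissible sets are the independent sets refuted by no set in $\WC$. This proves (a).

In (b), the members are admissible and pairwise incomparable, and every admissible set lies in a
member. So the members are the preferred extensions. Following an idea of~\cite{dw}, add also the
rule $\tuple{\emptyset,\set{x}}$ for each $x\in\XC$. The admissible sets do not change. For
admissible $E,F$, the inclusion $E\cup E^+\subseteq F\cup F^+$ now implies $E\subseteq F$, so every
preferred extension is semi-stable.
\end{proof}

An independent set that is not a union of members refutes itself. Taking for $\WC$ all subsets
of $\XC$, we see that a separated family $\SC$ is realisable under $\PE$ and $\SM$, and that
$\SC\cup\set{\emptyset}$ is then realisable under $\AD$. We also obtain
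\begin{equation}\label{eq:trivial}
N_\sigma(n,k)\le 4n+3\cdot2^n\qquad(\sigma\in\set{\AD,\PE,\SM}).
\end{equation}

\section{Bounds on the Size of Realising Systems}

We begin with stable extensions. Here it is enough to adapt the usual way of writing a list of
models in conjunctive normal form (see, e.g.,~\cite{zh}).

\begin{theorem}\label{thm:stable}
$N_{\SE}(n,k)\le n+3nk$.
\end{theorem}
\begin{proof}
Order $\XC$ as $x_1,x_2,\ldots$ For each member $S$ and each $j\le|\XC|$, let $I$ be the subset of
$\set{x_1,\ldots,x_j}$ that agrees with $S$ on $x_1,\ldots,x_{j-1}$ and disagrees on $x_j$. Put
$O=\set{x_1,\ldots,x_j}\setminus I$. A set {\em fits} $(I,O)$ if it contains $I$ and misses $O$.
Keep the pairs that no member fits. There are at most $nk$ of them. Every non-member
$E\subseteq\XC$ fits a kept pair: take $S$ to agree with $E$ on the longest possible initial segment.

Let adjacent arguments attack each other, and add the rule $\tuple{\emptyset,O\cup\Gamma(I)}$ for
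each kept pair. The stable extensions are the maximal independent sets that meet all of the sets
$O\cup\Gamma(I)$. A maximal independent set misses $O\cup\Gamma(I)$ exactly when it fits $(I,O)$.
Hence the stable extensions are the members.
\end{proof}

\subsection{Upper Bounds for Preferred and Semi-stable Extensions and Admissible Sets}

To {\em split} $W\subseteq\XC$ at $v\in W$ is to form the two children $W\setminus\set{v}$ and
$W\setminus\Gamma(v)$. Every independent subset of $W$ lies in one of them. We shall use the
fact that, for $p,q\in[0,1]$ and $a>0$ with $a^2pq\ge1$,
\begin{equation}\label{eq:split}
(1-p)^a+(1-q)^a\le\frac1{1+ap}+\frac1{1+aq}\le1 .
\end{equation}

\begin{theorem}\label{thm:upper}
Let $\sigma\in\set{\PE,\SM}$, $n,k\ge1$, $\ell=\min\set{n,k}$ and $s=\lceil\sqrt\ell\,\rceil$. Then
\[
N_\sigma(n,k)\le 4n+3(n+1)^3\,4^{s}\,(k/\ell)^{\sqrt{2n}}.
\]
\end{theorem}
\begin{proof}
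Let $\SC$ be separated. We find sets refuting all bad sets and apply Lemma~\ref{lem:refute}(b).
Write $\kappa(W)=|\SC[W]|$ and $a=\sqrt{2n}$.

{\em Step 1: reduction to $\ell$ members.} Grow a tree with root $\XC$ by splitting each node $W$
that has $\kappa(W)>\ell$, as follows. For $v\in W$, let $p_v$ be the fraction of $\SC[W]$ containing
$v$, and $q_v$ the fraction meeting $\Gamma(v)$. If $S,T\in\SC[W]$ are distinct then some $v\in S$
has a neighbour in $T$. Hence
\[
\sum_{v\in W}p_vq_v\ge1-1/\kappa(W)\ge1/2 .
\]
Split at a $v$ with $p_vq_v\ge1/(2n)$. The children are proper subsets of $W$ and contain
$(1-p_v)\kappa(W)$ and $(1-q_v)\kappa(W)$ members. By~(\ref{eq:split}), the values of $\kappa^a$ at
the children sum to at most $\kappa(W)^a$.

It follows that at most $(k/\ell)^a$ internal nodes have no internal child. Every internal node is on
the path from the root to one of these, and such a path has at most $n$ nodes. So the tree has at most
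$(n+1)(k/\ell)^a$ leaves. Every bad set lies in a leaf, and every leaf has $\kappa\le\ell$.

{\em Step 2: rare arguments.} Call $x\in W$ {\em rare} in $W$ if it lies in fewer than $s$ members of
$\SC[W]$. We claim that $(n+1)2^s$ sets then suffice to refute all bad $E$ with $x\in E\subseteq W$.

Start from $W$. While the current set contains two members that both contain $x$, choose adjacent
arguments $u,v$, one from each, and split at $v$. Each child loses one of these two members. We reach
at most $2^s$ sets $W'$, in each of which at most one member contains $x$. Let $E$ be bad with
$x\in E\subseteq W'$. If no member of $\SC[W']$ contains $x$, then $W'$ refutes $E$. Otherwise let $S$
be the one that does. If there is $y\in S\setminus E$, then $W'\setminus\set{y}$ refutes $E$.
If $S\subseteq E$, then $E\subseteq W'\setminus\Gamma(S)$. By separation, $S$ is the only member inside
this set, which therefore refutes $E$. So each $W'$ needs at most $n+1$ sets, proving the claim.

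{\em Step 3.} From each leaf of Step 1 grow a second tree, treating a node $W$ as follows.
If $\kappa(W)\le1$, stop: $W$ refutes all its bad subsets. Otherwise, if some $x$ is rare in $W$,
use Step 2 for the bad subsets containing $x$, and continue with the single child $W\setminus\set{x}$.
Otherwise choose adjacent $u,v\in W$ and split at $v$. Since neither $u$ nor $v$ is rare, each child
loses at least $s$ members.

A path in this tree has at most $\ell/s\le s$ splits and at most $n+1$ nodes. So there are at most
$(n+1)2^s$ nodes, each contributing at most $(n+1)2^s$ refuting sets. Multiplying by the number of
leaves in Step 1 gives the result.
\end{proof}

Two admissible sets need not conflict, so Step 1 does not apply to $\AD$. When they do not conflict,
however, their union is again a member. We exploit this through the following result, in which
$\Ent$ denotes Shannon entropy.
\begin{quote}
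{\em Gilmer's inequality}~\cite[Theorem 1]{gilmer}. Let $F,F'$ be independent, identically
distributed random subsets of a finite set, with $\Pr[v\in F]\le0.01$ for every $v$. Then
$\Ent(F\cup F')\ge1.26\,\Ent(F)$.
\end{quote}

\begin{theorem}\label{thm:adm}
$N_{\AD}(n,k)\le n+3(n+1)\,k^{100\sqrt n}$.
\end{theorem}
\begin{proof}
Let $\SC$ be $\AD$-realisable and put $a=100\sqrt n$. We build a tree whose nodes are pairs $(I,W)$
with $I\subseteq W\subseteq\XC$ and $\Gamma(I)\cap W=\emptyset$. A node {\em covers} the independent
sets $E$ with $I\subseteq E\subseteq W$. The root is $(\emptyset,\XC)$. At a node put
\[
\FC=\set{S\setminus I:S\in\SC[W]},\qquad\kappa=|\FC|,\qquad u=|W\setminus I|,
\]
and note that $\emptyset\in\FC$.

If $\kappa=1$ the node is a leaf. Then $c(W)\subseteq I$, so $c(W)$ is an independent union of members
and is itself a member. A covered set contained in $c(W)$ equals $c(W)$. Hence $W$ refutes every covered
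non-member.

If $\kappa\ge2$ we choose $v\in W\setminus I$ and form the children $(I,W\setminus\set{v})$ and
$(I\cup\set{v},W\setminus\Gamma(v))$. Together they cover every set that the parent covers. Let $p_v$ and
$q_v$ be the fractions of $\FC$ containing $v$ and meeting $\Gamma(v)$. The values of the
{\em weight} $(u+1)\kappa^a$ at the children sum to at most
\[
u\,\kappa^a\bigl((1-p_v)^a+(1-q_v)^a\bigr).
\]
We show that for some $v$ this is at most the weight of the parent. If some $p_v>0.01$, then
$(1-p_v)^a\le e^{-\sqrt n}\le1/n$, and this $v$ will do.

Otherwise draw $F,F'$ independently and uniformly from $\FC$, and let $\delta$ be the probability that
an element of $F$ is adjacent to an element of $F'$. If there is no such pair, then the corresponding members
have an independent union, because $\Gamma(I)\cap W=\emptyset$. In that case $F\cup F'\in\FC$. With $h$
the binary entropy function, Gilmer's inequality gives
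\[
1.26\log\kappa\le\Ent(F\cup F')\le h(\delta)+(1-\delta)\log\kappa+2\delta\log\kappa .
\]
Since $\log\kappa\ge1$, we have $h(\delta)+\delta\ge0.26$. As $h(0.02)<0.15$, this forces $\delta>0.02$.
Now $\delta\le\sum_vp_vq_v$, so some $v$ has $p_vq_v>1/(50n)$, and~(\ref{eq:split}) applies.

Leaves have weight at least $1$, so there are at most $(n+1)k^a$ of them. Lemma~\ref{lem:refute}(a)
completes the proof.
\end{proof}

\subsection{The Corresponding Lower Bounds}

Consider $2\nu$ arguments, called {\em literals}, arranged in $\nu$ complementary pairs. A {\em term} is
a set with at most one literal from each pair, and an {\em assignment} is a set with exactly one from
each pair. Two terms {\em clash} if their union contains a complementary pair.

\begin{lemma}\label{lem:lower}
Let $\nu$ be larger than a suitable absolute constant. Let $\TC$ be a non-empty family of pairwise
clashing terms, none of which is an assignment, and each of which has at least $4\log(\nu|\TC|)$ literals.
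Let $E$ be a random assignment, not necessarily uniform. Suppose that
\[
\Pr[\,x\in E\mbox{ and }E\cap Q=\emptyset\,]\le\delta
\]
whenever $x$ is a literal and $Q$ is a set of literals meeting every term of $\TC$ that contains $x$.
Then for $\sigma\in\set{\AD,\PE,\SM}$,
\[
N_\sigma\bigl(2\nu,\ |\TC|+\lceil20\log\nu\rceil+1\bigr)\ge\frac1{2\nu\delta}.
\]
\end{lemma}
\begin{proof}
Add to $\TC$ a further $d=\lceil20\log\nu\rceil$ independent random terms. Each takes from each pair,
independently, the first literal, the second, or neither, with probability $1/3$ each. The expected number
of new terms that are assignments is $d(2/3)^\nu$. The expected number of pairs of terms that fail to clash
is at most
\[
d^2(7/9)^\nu+d\,|\TC|\,(2/3)^{4\log(\nu|\TC|)}\le d^2(7/9)^\nu+d/\nu^2 .
\]
The expected number of non-complementary pairs of literals lying in no new term is at most
$2\nu^2(8/9)^d\le2/\nu$. For large $\nu$ these sum to less than $1$. So there is a family
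$\SC\supseteq\TC$ of $|\TC|+d$ pairwise clashing terms, none an assignment, which uses all literals and whose
conflict graph has exactly the complementary pairs as edges. It is separated, and so is realisable under
$\PE$ and $\SM$. For $\sigma=\AD$ add the member $\emptyset$.

Let $\HC=\tuple{\VC,\AC}$ be any realisation under $\sigma$. Every assignment is conflict-free in $\HC$.
Each member $S$ omits both literals of some pair, and then so does $S\cup S^+$. By F4 (or directly, if
$\sigma=\AD$), no assignment is admissible.

Thus for every value of $E$ there are $x\in E$ and an attacker $z$ of $x$ such that $E$ misses the set $Q_z$
of literals attacking $z$. Whenever $z$ attacks $x$, every member containing $x$ meets $Q_z$, because members
are admissible. A union bound over the pairs $(x,z)$ gives $1\le2\nu|\VC|\delta$.
\end{proof}

Our first application has about as many extensions as accepted arguments. It uses the small intersections of
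graphs of low-degree polynomials, as in the designs of~\cite{nw}.

\begin{theorem}\label{thm:small}
For $\sigma\in\set{\AD,\PE,\SM}$ and every sufficiently large power of two $q$,
\[
N_\sigma(2q^2,2q^2)\ge2^{q/2}/(2q^2).
\]
\end{theorem}
\begin{proof}
The literals are polynomials in $w$ over the field $\mathbb F_q$, of two kinds:
\begin{enumerate}
\item[a)] $f=sw+c$, with complement $f+1$;
\item[b)] $f=w^2+sw+c$ where $s\ne0$, with complement $f+s$.
\end{enumerate}
The characteristic is $2$, so this does arrange the literals in pairs, and $2\nu=2q^2-q$. For
$(\alpha,\beta)\in\mathbb F_q^2$ let $T_{\alpha,\beta}$ consist of the $2q-1$ literals with
$f(\alpha)=\beta$. It is a term, since complementary literals differ by a non-zero constant.

Take distinct points $(\alpha,\beta)$ and $(\alpha',\beta')$. If $\alpha\ne\alpha'$, choose $f$ of kind (a)
with $f(\alpha)=\beta$ and $f(\alpha')=\beta'+1$. If $\alpha=\alpha'$, choose $f$ of kind (b) with
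$s=\beta+\beta'$ and $f(\alpha)=\beta$. In both cases $f\in T_{\alpha,\beta}$ and the complement of $f$ is in
$T_{\alpha',\beta'}$. So the $q^2$ terms clash pairwise.

A literal $f$ lies in $q$ terms, and any other literal lies in at most two of those. A set $Q$ meeting
all $q$ of them therefore contains $f$ or has at least $q/2$ elements. For a uniform assignment $E$ this gives
$\Pr[f\in E,\ E\cap Q=\emptyset]\le2^{-q/2}$. The other conditions of Lemma~\ref{lem:lower} hold for large $q$.
\end{proof}

The next theorem shows how the cost grows when more extensions are allowed.

\begin{theorem}\label{thm:large}
Let $m$ be a sufficiently large multiple of $32$, let $t$ be an integer with $1\le t\le m/32$, and put
$K=8^tm^2\lceil\log m\rceil$. For $\sigma\in\set{\AD,\PE,\SM}$,
\[
N_\sigma(4m^2,2K)\ge2^{mt/32}/(4m^2).
\]
\end{theorem}
\begin{proof}
Put $r=mt/32$. The elements of $[m]\times[m]$ are called {\em cells}, and $\set{i}\times[m]$ is {\em row} $i$.

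{\em Step 1: a large family of patterns.} This step is a variant of the construction
in~\cite{pabbaraju}, with each negative literal replaced by a choice of two values. Choose $h_j(e)\in[m]$
independently and uniformly for $j\in[m]$ and $e\ge1$. For $S\subseteq[m]$ of size $m/2$, let $\tau_j(S)$ be the
least $e$ with $h_j(e)\in S$. For fixed $S$ these are independent geometric variables, and
$(3/2)^{\tau_j(S)}$ has mean $3$. By Markov's inequality,
\[
\Pr\Bigl[\sum_j\tau_j(S)>5m\Bigr]\le3^m(2/3)^{5m}<2^{-m}.
\]
So we may fix the $h_j$ in such a way that $\sum_j\tau_j(S)\le5m$ for every such $S$. Put
\[
D(i,S)=(\set{i}\times[m])\ \cup\ \set{(j,h_i(e)):j\ne i,\ e\le\tau_j(S)} .
\]
A {\em pattern} of type $(i,S)$ is a map $D(i,S)\to\set{0,1,*}$ that takes the value $*$ exactly on
$\set{i}\times S$. Each has at most $6m$ cells, and there are at most $m2^m2^{11m/2}\le2^{7m}$ patterns.

Any two distinct patterns {\em disagree}, that is, take different values at some common cell. This is clear if
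their types are equal. For types $(i,S)$ and $(i,S')$ with $S\ne S'$, they disagree in row $i$. For types $(i,S)$
and $(j,S')$ with $i\ne j$, we may assume that $\tau_i(S')\le\tau_j(S)$. The cell $(j,h_i(\tau_i(S')))$ then has
value $0$ or $1$ in the first pattern and $*$ in the second.

A {\em restriction} is a partial map from cells to $\set{0,1}$. A pattern {\em survives} a restriction if it does
not disagree with it. We note that
\begin{equation}\label{eq:survive}
\mbox{a restriction on at most $m^2/4$ cells has at least $2^{m/4}$ survivors.}
\end{equation}
Indeed, some row $i$ has at least $3m/4$ unrestricted cells. Place $\set{i}\times S$ among them, copy the
restriction where it is defined on $D(i,S)$, and fill in the remaining cells, at least $m/4$ in number, freely.

{\em Step 2: a subfamily that no short restriction can shrink much.} Begin with the empty restriction. For as
long as possible, extend it by at most $r$ cells so that fewer than a fraction $2^{-t}$ of the current survivors
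remain. After $\lceil7m/t\rceil\le8m/t$ rounds there would be no survivor, although at most $8mr/t=m^2/4$ cells
would be restricted. This contradicts~(\ref{eq:survive}), so the process stops earlier.

Let $U$ be the set of cells left unrestricted, so that $|U|\ge3m^2/4$. Let $\PC$ consist of the final survivors,
with their domains cut down to $U$. Two survivors cannot disagree outside $U$, and their starred cells lie in $U$.
Hence:
\begin{enumerate}
\item[a)] the elements of $\PC$ disagree pairwise, each has $m/2$ starred cells, and $|\PC|\ge2^{m/4}$;
\item[b)] every restriction on at most $r$ cells of $U$ is survived by at least a fraction $2^{-t}$ of $\PC$.
\end{enumerate}

{\em Step 3: padding and sampling.} Draw $K$ independent {\em samples} as follows. Choose an element of $\PC$
uniformly. Then, for each cell of $U$ outside its domain, independently and with probability $1/m$, add that cell
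with a uniform value from $\set{0,1}$. We use an $\varepsilon$-net argument (cf.~\cite{hw}).

Let $\rho$ be a restriction on at most $r$ cells of $U$ and let $v$ be one of these cells. A sample is {\em good}
for $(\rho,v)$ if it survives $\rho$ and is defined at $v$. By (b), this has probability at least
\[
2^{-t}\cdot\frac1{2m}\cdot\Bigl(1-\frac1m\Bigr)^{r}\ \ge\ \frac{2^{-t}\,4^{-r/m}}{2m}\ \ge\ \frac{4^{-t}}{2m}.
\]
There are at most $(2m^2)^r\le m^{3r}$ pairs $(\rho,v)$. The probability that one of them has no good sample is at most
\[
\exp\bigl(3r\ln m-2^{t-1}m\log m\bigr)\le\exp\bigl(-\tfrac12mt\log m\bigr).
\]
The probability that two samples come from the same element of $\PC$ is at most
$K^22^{-m/4}\le m^4\lceil\log m\rceil^2\,2^{-m/16}$. The probability that some sample is defined on all of $U$ is at
most $Km^{-(3m^2/4-6m)}$. All three bounds tend to $0$, uniformly in $t$. So we may fix $K$ samples that disagree
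pairwise, such that none is defined on all of $U$ and every $(\rho,v)$ has a good sample.

{\em Step 4: the terms.} For each $v\in U$ take two complementary pairs $\set{a_v^0,a_v^1}$ and $\set{b_v^0,b_v^1}$,
so that $2\nu=4|U|\le4m^2$. Turn each sample into a term by representing the values $0$, $1$ and $*$ at $v$ by
\[
\set{a_v^0,b_v^0},\qquad\set{a_v^1,b_v^1},\qquad\set{a_v^0,b_v^1}
\]
respectively. These $K$ terms clash pairwise and none is an assignment. Each has at least $m$ literals, and
$4\log(\nu K)\le3m/8+O(\log m)\le m$. Let $E$ be the assignment that represents a uniformly random
$\xi\in\set{0,1}^U$.

Let $x$ be a literal at the cell $v$, and let $Q$ meet every term containing $x$. Let $Y$ be the set of cells having a
literal in $Q$. If $|Y|\ge r$ then $\Pr[E\cap Q=\emptyset]\le2^{-r}$, since at each cell of $Y$ at least one value of
$\xi$ is excluded.

Suppose instead that $|Y|<r$, and that some $\xi$ gives $x\in E$ and $E\cap Q=\emptyset$. Let $\rho$ be $\xi$ restricted
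to $Y\cup\set{v}$, and take a sample that is good for $(\rho,v)$. Its term contains $x$, and its literals at cells of $Y$
all belong to $E$. So this term misses $Q$, a contradiction.

Lemma~\ref{lem:lower} therefore applies with $\delta=2^{-r}$.
\end{proof}

\subsection{Complete Extensions}

The proof of Theorem~\ref{thm:adm} depends on the fact that two admissible sets either conflict through a {\em pair} of
arguments or have an admissible union. The union of two complete extensions can fail to be complete for a different
reason: {\em three} of its arguments may jointly defend a new one. This is enough to force a fully exponential size.

\begin{theorem}\label{thm:complete}
For all $n$ and $k$, $N_{\CE}(n,k)\le n+3\cdot2^n$. If $r\ge1$ is an integer and $n=22(4r+1)$, then
$N_{\CE}(n,n^2)\ge2^r$.
\end{theorem}
\begin{proof}
{\em The upper bound.} Let $\CE(\HC)=\SC$. By F1, F3 and F4, no admissible set of $\HC$ contains or defends an argument
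outside $\XC$. Restrict $\HC$ to $\XC$. For each $Q\subseteq\XC$ add the rule $\tuple{P,Q}$, where $P$ consists of the
elements of $\XC$ attacked by some $z\notin\XC$ whose set of attackers in $\XC$ is $Q$. By Lemma~\ref{lem:rules}, a subset
of $\XC$ defends the same elements of $\XC$ as before, and the complete extensions are unchanged.

{\em The family.} Put $m=4r+1$ and take indices in $\mathbb Z_m$. Let
\[
B_i=\set{a_i,b_i,c_i},\qquad B=\bigcup_iB_i,\qquad M=B\cup\set{g_i:i\in\mathbb Z_m}.
\]
For $i\in\mathbb Z_m$ and $1\le d\le2r$, put $J_{i,d}=\set{i-d,i+d}$ and define the {\em small set}
\[
S_{i,d}=\set{a_j,b_j:j\in J_{i,d}}\ \cup\ \set{c_j:j\notin J_{i,d}}\ \cup\
\begin{cases}\set{a_i}&\mbox{if $d$ is odd,}\\ \set{b_i}&\mbox{if $d$ is even.}\end{cases}
\]
Since $m$ is odd the pairs $J_{i,d}$ are distinct. For fixed $i$ they are disjoint and avoid $i$. No small set contains a
whole $B_j$, but the union of any two distinct small sets does. In particular, no small set contains another.

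Introduce an argument $y_x$ for each $x\in B$. The {\em links} are the $6m$ sets $\set{x,y_x}$ and $\set{g_i,y_x}$, where
$i\in\mathbb Z_m$ and $x\in B_i$. The {\em free sets} are the $9m$ sets $\set{y_x}\cup(L\setminus\set{x})$, where $x\in B$ and $L$ is
the set of all $a_j$, of all $b_j$, or of all $c_j$. No link or free set contains a small set. Give each link or free set
$Y$ its own new argument $t_Y$, called its {\em tag}. The members of $\SC$ are:
\begin{enumerate}
\item[a)] $\emptyset$, $M$ and the small sets;
\item[b)] $\set{t_Y,u}$, for each link $Y$ and each $u\in Y$;
\item[c)] $Y\cup\set{t_Y}$, for each free set $Y$.
\end{enumerate}
Thus $|\XC|=22m=n$ and $|\SC|=2+2rm+21m\le n^2$.

{\em The family is realisable.} Define $\DC$ on $\XC$ as follows. The two arguments of each link attack each other. Every
$g_i$ attacks every $y_x$. Each $t_Y$ attacks, and is attacked by, every argument outside $Y\cup\set{t_Y}$.

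All members are conflict-free in $\DC$. The only one-way attacks are those of $g_i$ on $y_x$ with $x\notin B_i$, and a
member containing $y_x$ has a tag that attacks every such $g_i$. So all members are admissible in $\DC$.

Say that $E\subseteq\XC$ {\em supports} $x$ if either $x\in S\subseteq E$ for some member $S\ne M$, or $x\in M$ and $E$
contains two distinct small sets. Support is preserved when $E$ grows. Add the rule $\tuple{\set{x},\XC\setminus W}$ whenever
$W\subseteq\XC$ does not support $x$. By Lemma~\ref{lem:rules}, the complete extensions are now the conflict-free $E\subseteq\XC$ with
\[
E=\set{x\in\XC:E\mbox{ supports $x$ and defends $x$ in }\DC}.
\]
Each member supports exactly its own elements, and so is complete.

Conversely, let $E$ be complete. If $t_Y\in E$, then $E\subseteq Y\cup\set{t_Y}$ and $E$ contains no small set. Since $E$
supports its elements, it is a union of members with tag $t_Y$. Being conflict-free, it is one of them.

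If $E$ contains no tag, then it supports only elements of $M$, so $E\subseteq M$. If it contains at most one small set,
it is empty or equal to that set. Otherwise it supports all of $M$, attacks every tag, and contains some $B_j$. It
therefore defends $g_j$ in $\DC$, so $g_j\in E$. But then $E$ attacks every $y_x$ and defends all of $M$ in $\DC$. So $E=M$.

{\em The lower bound.} Let $\HC=\tuple{\VC,\AC}$ be any system with $\CE(\HC)=\SC$. Take a link $Y=\set{u,w}$. The sets
$\set{t_Y,u}$ and $\set{t_Y,w}$ are admissible, and their union lies in no member. By F2--F4 the union is not conflict-free,
so one of $u,w$ attacks the other. Say that $u$ attacks $w$. Then $\set{t_Y,w}$ must attack $u$, and $t_Y$ does not, so $w$
attacks $u$. We conclude that $y_x$ attacks both $x$ and $g_i$ whenever $x\in B_i$. Also, the members in (c) show that no
element of $B\setminus\set{x}$ attacks $y_x$.

Consider the $2^m$ sets $E$ that consist of all the $c_j$ together with exactly one of $a_j,b_j$ for each $j$. Such an $E$
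lies in the complete extension $M$, so it is conflict-free and defends nothing outside $M$. For $x\in B\setminus E$ it does
not attack $y_x$. Hence it defends no element of $B\setminus E$ and no $g_i$. If $E$ were admissible it would thus be
complete. It is not a member, so it is not admissible.

There are therefore an index $i$, an argument $x\in E\cap B_i$ and an attacker $z$ of $x$, such that $E$ misses the set $Q_z$
of attackers of $z$. For $r$ values of $d$ we have $S_{i,d}\cap B_i=E\cap B_i$. Each of these small sets contains $x$, so it
meets $Q_z$, and it must do so within
\[
S_{i,d}\setminus E\subseteq\set{a_j,b_j:j\in J_{i,d}}.
\]
The pairs $J_{i,d}$ are disjoint, so $Q_z$ meets $\set{a_j,b_j}$ for at least $r$ indices $j$. A set $Q_z$ with this property
is missed by at most $2^{m-r}$ of the sets $E$. Hence $|\VC|\ge2^r$.
\end{proof}

We can now collect the results. All implied constants are absolute.

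\begin{corollary}\label{cor:all}
For $\sigma\in\set{\PE,\SM}$ and sufficiently large $n$,
\[
\log N_\sigma(n,k)=
\begin{cases}
\Theta(\log n+\sqrt k)&\mbox{if }1\le k\le n,\\
\Theta(\sqrt n\,\log(k/n))&\mbox{if }n\log^2n\le k\le2^{\sqrt n},\\
\Theta(n)&\mbox{if }k\ge2^{\sqrt n}.
\end{cases}
\]
\end{corollary}
\begin{proof}
The upper bounds follow from Theorem~\ref{thm:upper} and~(\ref{eq:trivial}). A family with a single member of size $n$
shows that $N_\sigma(n,k)\ge n$. For large $k\le n$, Theorem~\ref{thm:small} with the largest power of two $q$ satisfying
$2q^2\le k$ gives $\log N_\sigma(n,k)=\Omega(\sqrt k)$.

For $k\ge n\log^2n$, let $m$ be the largest multiple of $32$ with $4m^2\le n$, and put
\[
t=\min\Bigl\{\frac m{32},\ \Bigl\lfloor\frac13\log\frac k{n\log n}\Bigr\rfloor\Bigr\}.
\]
For large $n$ we have $t\ge1$ and $2K\le8^tn\log n\le k$, with $K$ as in Theorem~\ref{thm:large}. Also
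$k/(n\log n)\ge\sqrt{k/n}$. That theorem gives
\[
\log N_\sigma(n,k)\ge mt/32-\log n=\Omega\bigl(\min\set{n,\sqrt n\log(k/n)}\bigr).\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:main}
Let $n$ be sufficiently large and $n^2\le k\le2^{\sqrt n}$. Then $N_{\SE}(n,k)\le n+3nk$;
$N_\sigma(n,k)=k^{\Theta(\sqrt n)}$ for $\sigma\in\set{\AD,\PE,\SM}$; and $N_{\CE}(n,k)=2^{\Theta(n)}$.
\end{corollary}
\begin{proof}
The first and last assertions follow from Theorems~\ref{thm:stable} and~\ref{thm:complete}, using monotonicity. Since
$\log(k/n)\ge\frac12\log k$, Corollary~\ref{cor:all} deals with $\PE$ and $\SM$. The last lower bound in its proof also holds
for $\AD$, and Theorem~\ref{thm:adm} supplies the matching upper bound.
\end{proof}

\section{Conclusions}

Every realisable table of stable extensions has a realisation of polynomial size. For the other four semantics this fails,
and Corollary~\ref{cor:main} gives the extent of the failure when $n^2\le k\le2^{\sqrt n}$. For preferred extensions there is a wide gap
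between recognition and construction. Separation, and hence realisability, can be tested in polynomial time. Yet a procedure
that must output a realising system can be forced to list $2^{\Omega(\sqrt n)}$ arguments on a table of at most $n^2$ bits.

The lower bounds concern exact realisation. If new arguments may be accepted and are then ignored, any table is described by
$n+k$ arguments: take one new argument for each member $S$, and let it attack the other new arguments and all of
$\XC\setminus S$. The preferred extensions, intersected with $\XC$, are then the members. Theorems~\ref{thm:small}
and~\ref{thm:large} thus also show that removing arguments from the preferred extensions of a system can force a
superpolynomial increase in its size, even when the resulting family is realisable.

Our bounds do not match everywhere. For $n<k<n\log^2n$ they place $\log N_{\PE}(n,k)$ only between $\Omega(\sqrt n)$ and
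$O(\sqrt n\log\log n)$. The loss comes from the union bound in Step 3 of Theorem~\ref{thm:large}.

\begin{problem}
Is $\log N_{\PE}(n,k)=\Theta(\sqrt n\log(2k/n))$ throughout $n\le k\le n\log^2n$?
\end{problem}

For complete extensions, Theorem~\ref{thm:complete} reaches size $2^{\Omega(n)}$ with a quadratic number of members. We do not
know whether so many are needed.

\begin{problem}
What is the least order of growth of $k$ for which $N_{\CE}(n,k)=2^{\Omega(n)}$?
\end{problem}

\end{document}
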